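\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Tbar}{\overline{T}}
\newcommand{\abar}{\overline{\alpha}}
\newcommand{\bbar}{\overline{\beta}}
\newcommand{\ebar}{\overline{\epsilon}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of Quantitative Convergence for Proximal Splitting\\ in Uniformly Convex Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Luke and Mirhashemi on rates of convergence for cyclic and relaxed proximal iterations in $p$-uniformly convex spaces. The regularity of prox mappings is read off from one identity, and convergence from one inequality between distances to the fixed point set. No compactness, nearest points or earlier convergence theorems are used. When the convexity constant $c$ of the space is less than $2$, the rates originally stated are false. We prove them in corrected form, and show by examples that the corrections are needed and that the corrected linear rate is sharp.
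\end{abstract}

{\small\noindent{\bfseries 2010 Mathematics Subject Classification:} Primary 47H09, 47H10. Secondary 90C25, 53C21.}

\section{Motivation}

Let $f_1,\dots,f_m$ be geodesically convex functions on a uniformly convex metric space $(G,d)$. Proximal splitting approaches the problem
\[
\argmin_{x\in G}\ f_1(x)+\dots+f_m(x)
\]
by applying the prox mappings of the summands in turn. The standard instance is the Fr\'echet mean, where each $f_j$ is a multiple of a power of the distance to a data point.

For vanishing step sizes, convergence is due to Ba\v{c}\'ak \cite{Bac} in Hadamard spaces and to Ohta and P\'alfia \cite{OP} under an upper curvature bound. For fixed step sizes and functions with a common minimizer, asymptotic regularity was quantified in \cite{ALN}. Rates for the iterates in that case were given in \cite{BLL,LL}, following the Euclidean framework of \cite{LTT}. Luke and Mirhashemi \cite[Theorem 3.3]{LM} replace the common minimizer by two four-point conditions on the mappings.

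Their proof, the only one known to us, has three layers. The first is a variational characterization of the prox mapping, which is then derived again for strongly convex functions \cite[Lemma 4.11, Theorem 4.12, Proposition 4.14]{LM}. The second is a calculus of relaxations and compositions \cite[Section 4.1]{LM}. The third is an imported convergence theorem \cite[Theorem 16, Lemma 17]{LL}, whose proof uses closedness of the fixed point set, selects a nearest fixed point for each iterate, and follows this auxiliary sequence to the limit.

\subsection{Contribution and Outline}

We prove all five parts of the theorem directly from the definitions. The first layer is replaced by the identity \eqref{e:exchange}, which treats convex and strongly convex functions together. The third is replaced by the inequality \eqref{e:master}, which shows at once that the iterates approach the fixed point set, that the steps are short, and that the limit is fixed. Several hypotheses drop out as a result. The second layer comes down to one addition and one telescoping sum; these are the computations of \cite[Lemma 4.3, Proposition 4.5]{LM} and \cite[Lemma 9]{LL} in condensed form.

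The other ingredients are also known. Lemma \ref{l:growth} is a standard fact about strongly convex functions (compare \cite[Section 4.1]{AGS}), almost firm nonexpansiveness of prox mappings goes back to \cite[Corollary 23]{BLL}, the bound on the steps appears in \cite[Lemma 17]{LL}, and the estimate for Fej\'er monotone sequences is classical (see \cite{KLN}).

The theorem cannot be proved exactly as printed in \cite{LM}, because some of its assertions are false. Remark \ref{r:compare} lists every change. Section \ref{s:fund} fixes notation, Section \ref{s:main} states the theorem, and Section \ref{s:proof} contains the whole proof. The examples in Section \ref{s:ex} serve only to justify the changes.

\section{Fundamentals}\label{s:fund}

\subsection{Uniformly Convex Metric Spaces}

Throughout, $(G,d)$ is complete and uniquely geodesic, $p\in(1,\infty)$, and we abbreviate
\[
[xy]:=d(x,y)^p .
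\]
The point a fraction $\tau$ of the way from $x$ to $y$ is written $(1-\tau)x\oplus\tau y$. A function $F:G\to(-\infty,+\infty]$ has \emph{modulus} $\mu\ge0$ if, for all $x,y\in G$ and $\tau\in(0,1)$,
\begin{equation}\label{e:mod}
F((1-\tau)x\oplus\tau y)\le(1-\tau)F(x)+\tau F(y)-\tfrac{\mu}{2}\tau(1-\tau)[xy].
\end{equation}
Modulus $0$ is convexity, a positive modulus is strong convexity, and moduli add when functions are added. The space is \emph{$p$-uniformly convex with constant $c$} if each function $d(z,\cdot)^p$ has modulus $c$, that is,
\begin{equation}\label{e:uc}
d(z,(1-\tau)x\oplus\tau y)^p\le(1-\tau)[zx]+\tau[zy]-\tfrac c2\tau(1-\tau)[xy].
\end{equation}
The next fact supplies examples. It is not used in the proof of the theorem.

\begin{lemma}[Proposition 3.1 of \cite{Ohta}]\label{l:ohta}
In a CAT$(\kappa)$ space with $\kappa>0$, a closed ball of radius $r<\pi/(4\sqrt\kappa)$ is $2$-uniformly convex with constant $4r\sqrt\kappa\cot(2r\sqrt\kappa)$.
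\end{lemma}

\subsection{\texorpdfstring{$\alpha$}{alpha}-firmly Nonexpansive Mappings}

For four points of $G$ put
\[
Q(x,y,u,v):=[xv]+[yu]-[xu]-[yv],\qquad
\psi(x,y,u,v):=\tfrac c2\bigl([xy]+[uv]-Q(x,y,u,v)\bigr).
\]
In the notation of \cite{LM}, $\psi$ is the transport discrepancy $\psi^{(p,c)}$ and $\frac c4Q=\Delta^{(p,c)}$. Note that
\begin{equation}\label{e:psifix}
\psi(x,y,u,y)=\tfrac c2[xu].
\end{equation}
To a constant $\alpha\in(0,1)$ we always associate $\beta:=(1-\alpha)/\alpha$, and likewise $\beta_j$ to $\alpha_j$, $\bbar$ to $\abar$, and so on.

\begin{definition}[\cite{BLL,LL}]
A mapping $T:G\to G$ is \emph{almost $\alpha$-firmly nonexpansive} (a$\alpha$-fne) at the pair $(x,y)$, with constant $\alpha$ and violation $\epsilon\ge0$, if $u=Tx$ and $v=Ty$ satisfy
\[
[uv]+\beta\,\psi(x,y,u,v)\le(1+\epsilon)[xy].
\]
\end{definition}

\subsection{Abstract Quantitative Convergence}

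\begin{assumption}[existence and stability]\label{a:stab}
Let $T:G\to G$, let $D\subset G$ be closed, let $S:=\Fix T\cap D$, and let $\alpha\in(0,1)$ and $\epsilon\ge0$ be given.
\begin{enumerate}[(a)]
\item $T(D)\subset D$ and $S\neq\emptyset$.
\item There are $\bar t\in(0,\infty]$ and a strictly increasing $\Gcal:[0,\infty)\to[0,\infty)$, whose range contains $[0,\bar t)$, such that
\[
d(x,S)<\bar t\quad\text{and}\quad d(x,S)\le\Gcal(d(x,Tx))\qquad\forall x\in D,
\]
and such that
\begin{equation}\label{e:theta}
\theta(t):=\bigl((1+\epsilon)t^p-\tfrac c2\,\beta\,\Gcal^{-1}(t)^p\bigr)^{1/p}
\end{equation}
defines a nondecreasing function on $[0,\bar t)$ with $0\le\theta(t)\le t$.
\end{enumerate}
\end{assumption}

We write $\theta^{(k)}$ for the $k$th iterate of $\theta$. A sequence $(x^k)$ is \emph{Fej\'er monotone} if $d(x^k,y)$ is nonincreasing in $k$ for every $y\in S$.

\section{Main Results}\label{s:main}

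Given $\lambda_j>0$ and $\tau_j\in(0,1]$, define
\[
P_jx:=\argmin_{z\in G}\Bigl\{f_j(z)+\frac{[xz]}{p\lambda_j^{p-1}}\Bigr\},\qquad
T_j:=(1-\tau_j)\Id\oplus\tau_jP_j,\qquad
\Tbar:=T_m\circ\dots\circ T_1 .
\]
The cyclic proximal point method is the case $\tau_1=\dots=\tau_m=1$. The relevant constants are
\[
\alpha_c:=\frac{c(c-1)}{c(c-1)+2},\qquad
\epsilon_c:=\frac{2-c}{c-1},\qquad
w_j:=\prod_{i=j+1}^m(1+\tau_i^2\epsilon_c),\qquad
\ebar:=w_0-1 .
\]
Fix $\alpha_1,\dots,\alpha_m,\abar\in(0,1)$. We state the two four-point conditions of \cite{LM} one pair at a time.

\begin{assumption}[convex combinations, at a pair $(x,y)$]\label{a:relax}
With $u=P_jx$ and $v=P_jy$,
\begin{equation}\label{e:relax}
\beta_j\,\psi(x,y,T_jx,T_jy)\le\tau_j^2\beta_c\,\psi(x,y,u,v)+\tau_j(1-\tau_j)\bigl(2[xy]-W\bigr),
\end{equation}
where $W:=\frac c2Q(x,y,u,v)+\frac{2-c}{2}([xv]+[yu])=[xv]+[yu]-\frac c2([xu]+[yv])$.
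\end{assumption}

When $\tau_j=1$ this holds trivially with $\alpha_j=\alpha_c$.

\begin{assumption}[compositions, at a pair $(x_0,y_0)$]\label{a:comp}
With $x_j=T_jx_{j-1}$ and $y_j=T_jy_{j-1}$, each $T_j$ satisfies Assumption \ref{a:relax} at $(x_{j-1},y_{j-1})$, and
\begin{equation}\label{e:comp}
\bbar\,\psi(x_0,y_0,x_m,y_m)\le\sum_{j=1}^mw_j\beta_j\,\psi(x_{j-1},y_{j-1},x_j,y_j).
\end{equation}
\end{assumption}

\begin{theorem}[quantitative convergence]\label{t:main}
Let $G$ be $p$-uniformly convex with constant $c\in(1,2]$, and let $f_1,\dots,f_m:G\to(-\infty,+\infty]$ be proper, lsc and convex.
\begin{enumerate}[(i)]
\item (prox mappings). Each $P_j$ is everywhere defined, single-valued, and a$\alpha$-fne at every pair, with constant $\alpha_c$ and violation $\epsilon_c$.
\item (relaxations). $T_j$ is a$\alpha$-fne with constant $\alpha_j$ and violation $\tau_j^2\epsilon_c$ at every pair where Assumption \ref{a:relax} holds.
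\item (compositions). $\Tbar$ is a$\alpha$-fne with constant $\abar$ and violation $\ebar$ at every pair where Assumption \ref{a:comp} holds.
\end{enumerate}
Now let $\Tbar$ satisfy Assumption \ref{a:stab}(a), and let Assumption \ref{a:comp} hold on $D\times S$. For $x^0\in D$ put $x^{k+1}:=\Tbar x^k$, $t_k:=d(x^k,S)$ and $\delta:=\bigl(2(1+\ebar)/(c\bbar)\bigr)^{1/p}$.
\begin{enumerate}[(i)]
\setcounter{enumi}{3}
\item (general convergence). If Assumption \ref{a:stab}(b) holds with $\abar$ and $\ebar$, then $t_{k+1}\le\theta(t_k)$ for all $k$. In each of the following cases $x^k$ converges to some $x^*\in S$, at the rate shown:
\begin{align*}
d(x^k,x^*)&\le2\,\theta^{(k)}(t_0)&&\text{if $(x^k)$ is Fej\'er monotone and $\theta^{(k)}(t_0)\to0$;}\\
d(x^k,x^*)&\le\delta\sum\nolimits_{i\ge k}\theta^{(i)}(t_0)&&\text{if this series converges.}
\end{align*}
\item (linear convergence). Suppose that $d(x,S)\le\rho\,d(x,\Tbar x)$ on $D$, where $\rho>0$ and $\ebar<\frac c2\bbar\rho^{-p}\le1+\ebar$. Then there is $x^*\in S$ with
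\[
d(x^k,x^*)\le\frac{\delta t_0}{1-\gamma}\,\gamma^k,\qquad
\gamma:=\bigl(1+\ebar-\tfrac c2\,\bbar\rho^{-p}\bigr)^{1/p}<1 .
\]
The violation disappears from the rate in two situations.
\begin{enumerate}[(a)]
\item Suppose that $P_jx^*=x^*$ for all $j$. Suppose also that, for values $c'\in(1,2]$ arbitrarily close to $2$, inequality \eqref{e:uc} and Assumption \ref{a:comp} (on $D\times S$) hold in some ball about $x^*$ with $c'$ in place of $c$ and a fixed $\alpha_*$ in place of $\abar$. Then either $(x^k)$ is eventually constant or
\[
\limsup_{k\to\infty}d(x^k,x^*)^{1/k}\le(1-\beta_*\rho^{-p})^{1/p}.
\]
\item Suppose that each $f_j$ has modulus $\mu_j\ge(2-c)/(p\lambda_j^{p-1})$. Then (i)--(iv) and the first assertion of (v) hold with $(\alpha_c,\epsilon_c)$ replaced by $(\frac{c}{c+2},0)$, in assumptions and conclusions alike. In particular $\gamma=(1-\frac c2\bbar\rho^{-p})^{1/p}$ for every $x^0\in D$.
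\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{remark}[comparison with Theorem 3.3 of \cite{LM}]\label{r:compare}
We do not assume that $D$ or $G$ is boundedly compact, that $c>3/2$, that the $f_j$ are finite, or that $d(x^k,x^{k+1})=O(t_k)$. Completeness, under which the prox mapping is defined in \cite{LM}, serves only to produce the prox points and the limit. The composition assumption of \cite{LM} postulates the conclusion of (ii) at the pairs $(x_{j-1},y_{j-1})$. Our proof of (iii) uses only that conclusion and \eqref{e:comp}, so that formulation is covered too. Three things have been corrected.
\begin{enumerate}[1.]
\item The factor $c/2$ in $\theta$ and $\gamma$ is missing in \cite{LM}. It comes from \eqref{e:psifix}, and is lost in inequality (27) of the arXiv version of \cite{LL}. Without it the rate is false (Section \ref{s:mean}), and convergence itself can fail (Section \ref{s:sphere}). The printed formulas for $\theta$ and $\gamma$ are recovered if the residual in the error bound is taken to be $\psi^{1/p}=(c/2)^{1/p}d(x,\Tbar x)$.

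\item The two violation-free rates are printed with $\abar$ unchanged and with no condition at $x^*$. The argument given for them applies the theorem a second time with new constants, in the first case on shrinking balls of a CAT$(\kappa)$ space. Parts (v)(a) and (v)(b) spell out what that second application requires. By Lemma \ref{l:ohta}, the condition on \eqref{e:uc} in (v)(a) is automatic in CAT$(\kappa)$ spaces with $p=2$. The constant $\abar$ does have to be recomputed (Section \ref{s:mean}), and the condition $P_jx^*=x^*$ cannot be dropped (Section \ref{s:sphere}).

\item Part (iii) is printed with the claim $\ebar\le1$. This fails for $c<2$, $\tau_j=1$ and large $m$, and is never needed. The phrase ``a$\alpha$-fne on $D$'' there must be read as ``on $D\times S$'', as it is in the proof in \cite{LM}, unless \eqref{e:comp} is assumed on $D\times D$. To see this, let $f_1,f_2$ be the distances to two lines through $0\in\mathbb R^2$ at angle $\pi/4$, let $\lambda_j=\tau_j=1$, and let $D$ be the part of the two lines in the unit disc. On the disc the $P_j$ are orthogonal projections, and \eqref{e:comp} holds on $D\times\{0\}$ with $c=2$ and $\abar=1/2$. But $D-D$ is a neighborhood of $0$, and the product of the two projections is not monotone, so $\Tbar$ is not firmly nonexpansive on $D$.
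\end{enumerate}
For $c=2$ the first two corrections are void: $\ebar=0$, and all three printed linear rates equal our $\gamma$.
\end{remark}

\section{Proofs of the Main Results}\label{s:proof}

\subsection{Strongly Convex Functions}

\begin{lemma}[growth at the minimizer]\label{l:growth}
A proper lsc function $F$ with modulus $\nu>0$ has a unique minimizer $u$, and $F(v)-F(u)\ge\frac\nu2[uv]$ for all $v\in G$.
\end{lemma}

\begin{proof}
Choose $z$ with $F(z)<\infty$, and $r>0$ with $F\ge F(z)-1$ within distance $r$ of $z$. If $d(z,v)=R$, then \eqref{e:mod} with $\tau=r/(R+2r)$ gives $F(v)\ge F(z)-2-R/r+\frac\nu4R^p$. So $F$ is bounded below, and we may assume $\inf F=0$. Now \eqref{e:mod} gives
\[
\frac\nu2[uv]\le\frac{F(u)}{\tau}+\frac{F(v)}{1-\tau}\qquad\forall u,v\in G,\ \forall\tau\in(0,1).
\]
Hence a minimizing sequence is Cauchy, and its limit $u$ has $F(u)=0$. Letting $\tau\searrow0$ gives the growth bound, and with it uniqueness.
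\end{proof}

\subsection{Proof of the Main Result}

\begin{proof}[Proof of Theorem \ref{t:main}]
Part (i). The function $F_x:=p\lambda_j^{p-1}f_j+d(x,\cdot)^p$ has modulus $\nu:=c$, so it has a unique minimizer, which is $P_jx$. Let $u=P_jx$ and $v=P_jy$. The finite values $f_j(u)$ and $f_j(v)$ cancel in the following sum, and Lemma \ref{l:growth} bounds each of its two terms:
\begin{equation}\label{e:exchange}
Q(x,y,u,v)=\bigl(F_x(v)-F_x(u)\bigr)+\bigl(F_y(u)-F_y(v)\bigr)\ge\nu[uv].
\end{equation}
By the definition of $\psi$, this is the same as
\begin{equation}\label{e:prox}
[uv]+\frac{2}{c(\nu-1)}\,\psi(x,y,u,v)\le\frac1{\nu-1}[xy].
\end{equation}
For $\nu=c$ the two coefficients are $\beta_c$ and $1+\epsilon_c$.

\medskip
Part (ii). Write $\tau=\tau_j$, $x'=T_jx$ and $y'=T_jy$. Use \eqref{e:uc} on the geodesic from $x$ to $u$, and then on the geodesic from $y$ to $v$:
\[
[x'y']\le(1-\tau)[xy']+\tau[uy']-\tfrac c2\tau(1-\tau)[xu]
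\le(1-\tau)^2[xy]+\tau^2[uv]+\tau(1-\tau)W .
\]
Adding \eqref{e:relax} cancels $W$, and (i) gives
\[
[x'y']+\beta_j\psi(x,y,x',y')\le(1-\tau^2)[xy]+\tau^2\bigl([uv]+\beta_c\psi(x,y,u,v)\bigr)\le(1+\tau^2\epsilon_c)[xy].
\]

Part (iii). By (ii), the $j$th term on the right of \eqref{e:comp} is at most $w_{j-1}[x_{j-1}y_{j-1}]-w_j[x_jy_j]$. These bounds sum to $(1+\ebar)[x_0y_0]-[x_my_m]$.

\medskip
Part (iv). Apply (iii) and \eqref{e:psifix} at $(x,y)\in D\times S$, and take the infimum over $y$:
\begin{equation}\label{e:master}
d(\Tbar x,S)^p+\tfrac c2\,\bbar\,d(x,\Tbar x)^p\le(1+\ebar)\,d(x,S)^p\qquad\forall x\in D.
\end{equation}
Inserting $d(x,\Tbar x)\ge\Gcal^{-1}(d(x,S))$ gives $t_{k+1}\le\theta(t_k)$, and hence $t_k\le\theta^{(k)}(t_0)$. Dropping the first term instead gives
\begin{equation}\label{e:step}
d(x,\Tbar x)\le\delta\,d(x,S)\qquad\forall x\in D.
\end{equation}
So $d(x^k,x^l)\le\delta\sum_{i\ge k}t_i$ for $l\ge k$. For a Fej\'er monotone sequence we also have $d(x^k,x^l)\le\inf_{y\in S}\bigl(d(x^k,y)+d(x^l,y)\bigr)\le2t_k$. In either of the two cases, then, $t_k\to0$ and $(x^k)$ is Cauchy. Its limit $x^*\in D$ has $d(x^*,S)=0$, so $x^*\in S$ by \eqref{e:step}. Letting $l\to\infty$ gives the rates.

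\medskip
Part (v). Take $\Gcal(t)=\rho t$ and $\bar t=\infty$, so that $\theta(t)=\gamma t$. Part (iv), started at $x^k$, gives
\begin{equation}\label{e:lin}
d(x^k,x^*)\le\frac{\delta t_k}{1-\gamma}\le\frac{\delta t_0}{1-\gamma}\gamma^k .
\end{equation}

For (a), fix $c'$ and its ball. At a given pair $(x_0,y_0)$, the estimates in (i)--(iii) use \eqref{e:uc} only with $x,y,z$ among the points $x_j$, $y_j$, $P_jx_{j-1}$, $P_jy_{j-1}$. These points lie in the ball once $x_0$ and $y_0$ are close to $x^*$, because $d(P_jx,x^*)^p\le(1+\epsilon_c)[xx^*]$ by (i) and \eqref{e:psifix}, and $d(T_jx,x)\le d(P_jx,x)$. Only those $y\in S$ with $d(x^k,y)\le d(x^k,x^*)$ matter in the infimum defining $t_k$. So for large $k$, \eqref{e:master} holds at $x^k$ with the constants belonging to $c'$ and $\alpha_*$, and
\[
t_{k+1}^p\le\Bigl(\prod_{j=1}^m(1+\tau_j^2\epsilon_{c'})-\tfrac{c'}2\beta_*\rho^{-p}\Bigr)t_k^p .
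\]
If some $t_k$ vanishes, the sequence is eventually constant by \eqref{e:step}. Otherwise, letting $c'\to2$ gives $\limsup_k(t_{k+1}/t_k)^p\le1-\beta_*\rho^{-p}$, and the claim follows from \eqref{e:lin}.

For (b), $F_x$ has modulus $c+p\lambda_j^{p-1}\mu_j\ge2$, so we may take $\nu=2$ in \eqref{e:prox}. This is (i) with constant $c/(c+2)$ and violation $0$. The later steps did not use the particular values of $\alpha_c$ and $\epsilon_c$.
\end{proof}

\section{Applications}\label{s:ex}

We test the rates on two problems whose iterates are explicit. In both, $\tau_j=1$ and $\alpha_j=\alpha_c$. For comparison, \cite{LM} asserts linear convergence with rate $(1+\ebar-\bbar\rho^{-p})^{1/p}$ whenever
\begin{equation}\label{e:printed}
\ebar<\bbar\rho^{-p}<1+\ebar .
\end{equation}

\subsection{The Fr\'echet mean of one point}\label{s:mean}

Let $G$ be any $p$-uniformly convex space with $c\in(3/2,2)$, and let $D$ be a nontrivial geodesic segment with endpoint $a$. Take $m=1$ and $f_1=\frac1pd(\cdot,a)^p$, and put $s=\lambda_1/(1+\lambda_1)$. By the triangle inequality $P_1x$ lies on the geodesic from $x$ to $a$, and minimizing along it gives $P_1x=(1-s)x\oplus sa$. Thus
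\[
d(x^k,a)=(1-s)^kd(x^0,a),
\]
and we may take $\abar=\alpha_c$, $\ebar=\epsilon_c$ and $\rho=1/s$.

As $s^p\nearrow c/2$, condition \eqref{e:printed} holds and the printed rate tends to $0$. The true rate tends to $1-(c/2)^{1/p}>0$. So the printed forms of (iv) and (v) fail in every such space.

Next let $s^p=c-1$, so that $\frac c2\bbar\rho^{-p}=1$. Both \eqref{e:printed} and the condition on $\rho$ in Theorem \ref{t:main}(v) hold. Since $\lambda_1>1$, the modulus $c/p$ of $f_1$ exceeds $(2-c)/(p\lambda_1^{p-1})$. Deleting $\ebar$ from $\gamma^p$ while keeping $\abar$ would give $0$, or a negative number without the factor $c/2$. The true rate is $1-s>0$, so $\abar$ must be recomputed in (v)(a) and (v)(b).

\subsection{Spheres}\label{s:sphere}

The following twisted chain of arcs is modeled on an example of Lytchak and Petrunin \cite{LP} in a product of trees. It uses indicator functions, which are allowed in Theorem \ref{t:main} and in the problem posed in \cite{LM}, although the theorem there is stated for finite functions.

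Let $m=12$, $h\in(0,\pi/m]$ and $q:=\cos(\pi/m)/\cos h\le1$. On $\mathbb S^3\subset\mathbb C^2$ consider the geodesic arcs
\[
g_j(s):=\bigl(e^{(-1)^j\mathrm ih/2}\cos s,\ e^{\mathrm ij\pi/m}\sin s\bigr),\qquad|s|\le\eta,\quad j=0,\dots,m,
\]
and note that $g_m(s)=g_0(-s)$. Let $G$ be the closed ball of radius $h/2+\eta$ about $(1,0)$, let $f_j$ be the indicator of the $j$th arc, and let $D$ be the arc $g_0$. Below, $o(1)$ refers to $\eta\to0$ and is uniform in $s$. By Lemma \ref{l:ohta}, $p=2$ and $c=c_h+o(1)$, where $c_h:=2h\cot h\in(1.95,2)$.

We have
\[
\cos d(g_{j-1}(s),g_j(s'))=\cos h\,(\cos s\cos s'+q\sin s\sin s').
\]
Hence $x_0=g_0(s)$ is sent to $x_j=g_j(s_j)$ with $\tan s_j=q^j\tan s$. It follows that $S=\{g_0(0)\}$, $y_j=g_j(0)$, and $d(x_0,\Tbar x_0)=(1+q^m+o(1))|s|$. Taylor expansion of the same formula gives
\[
d(g_{j-1}(s),g_j(s'))^2=h^2+\tfrac{c_h}{2}\bigl(s^2+s'^2-2qss'\bigr)+O(s^4+s'^4),
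\]
so $Q(x_{j-1},y_{j-1},x_j,y_j)=c_hs_j^2+O(s^4)$. Thus \eqref{e:exchange} is an equality up to $o(1)s^2$, and the right side of \eqref{e:comp} telescopes to $(1+\ebar-q^{2m}+o(1))s^2$. Assumption \ref{a:comp} and the linear error bound therefore hold with
\[
\rho^{-1}=1+q^m+o(1),\qquad\tfrac c2\,\bbar\rho^{-2}=1+\ebar-q^{2m}+o(1).
\]
This has three consequences.
\begin{enumerate}[1.]
\item For $h=\pi/m$ we have $q=1$, so $\Tbar$ reflects $D$ and the iterates do not converge unless $x^0\in S$. Yet $\ebar\to0.757\ldots$ and $\bbar\rho^{-2}=\frac2c\ebar+o(1)\to0.775\ldots$, so \eqref{e:printed} holds for small $\eta$.
\item For $h<\pi/m$ the exact asymptotic rate is $q^m$, and Theorem \ref{t:main} gives $\gamma=q^m+o(1)$. So $\gamma$ is sharp, even as an asymptotic rate.
\item Again let $h<\pi/m$, and replace $c$ by any $c'\in[1+c_h/2,2]$. The $j$th term of \eqref{e:comp} then exceeds the telescoping expression in the proof of (iii) by at least $(1-c_h/2+o(1))s_j^2$. For small $\eta$, Assumption \ref{a:comp} thus holds for all these $c'$ with one $\alpha_*$ satisfying $1-\beta_*\rho^{-2}<q^{2m}$. So (v)(a) is false without the hypothesis $P_jx^*=x^*$.
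\end{enumerate}

\section{Conclusion and Open Problems}

Once the four-point conditions are granted, the theorem needs little beyond \eqref{e:exchange} and \eqref{e:master}. The conditions themselves are restrictive. Assumption \ref{a:comp} can fail even in a Hadamard space: in \cite[Section 2]{LP} a product of three projections reflects a segment, which is incompatible with \eqref{e:master} when $\ebar=0$. For this reason we make no claim to \cite[Corollary 3.4]{LM}, which omits that assumption. Moreover, at $x=y$ inequality \eqref{e:relax} reads $0\le-(2-c)\tau_j(1-\tau_j)d(y,P_jy)^p$, so for $c<2$ and $\tau_j<1$ it forces $P_jy=y$. It would be useful to have checkable conditions that imply \eqref{e:comp}, and a substitute for \eqref{e:relax} that covers relaxed iterations without a common minimizer when $c<2$.

\end{document}
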